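\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[numbers]{natbib}
\usepackage{enumitem}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}{Assumption}[section]
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\cl}{\operatorname{clip}}
\newcommand{\E}{\mathbb{E}}

\title{When Do Spurious Local Minima Appear in\\ Overcomplete Tensor Decomposition Without Whitening?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine all local minima of the standard objective for decomposing a $d$-dimensional fourth-order tensor with $k\gg d$ random components that have not been whitened. Suppose that $k\ll d^2$ and that the components are Gaussian, with a well-conditioned covariance whose top eigenvalue $\sigma_1$ is separated from the others. Then there is one pair of local minima near each component and at most one spurious pair. The spurious pair appears at the \textit{sharp} threshold
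\[
k_*=\frac92\,\log d\,\sum_{j\ge2}\frac{\sigma_j}{\sigma_1-\sigma_j}.
\]
This follows from a criterion that also allows unequal weights, a vanishing spectral gap, and non-Gaussian coordinates along the top direction. Earlier guarantees on the whole sphere required $k=O(d)$. Our criterion gives tensors without spurious local minima of rank $d^{2-\epsilon}$ for heavy-tailed components, and a construction of rank $cd^3$, which is the largest possible order. For isotropic Gaussian components, it shows that stretching the sphere in one direction leaves no spurious local minima when $d\ll k\ll d\log^2d$. Finally, below the threshold the tensor power method finds a component from almost every starting point.
\end{abstract}

\section{Introduction}
Many latent variable models can be learned by writing a moment tensor as a sum of rank-one terms \citep{AGHKT}. A generic symmetric fourth-order tensor in dimension $d$ determines its $k$ terms uniquely until $k$ is about $d^3/24$ \citep{COV}. Computing a decomposition is NP-hard in the worst case \citep{HL}. For random components there is evidence of hardness beyond $k\approx d^2$ \citep{Wein}, where subexponential algorithms are known \citep{JMX}. In practice the components are found by local search, which raises the question of when the objective has spurious local minima.

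When the components are linearly independent, whitening makes them orthogonal, and the answer is known \citep{AGHKT}. Whitening can be costly and unstable, and it cannot orthogonalize more than $d$ vectors. This led to local guarantees for non-orthogonal components \citep{AGJ}, and then to global ones. Sanjabi, Baharlouei, Razaviyayn and Lee \citep{SBRL} rule out spurious local minima when $k$ times the coherence is a small constant and the weights are within a factor $5/4$ of each other. For random components this allows $k$ up to about $\sqrt d$. Qu et al.\ \citep{Qu} reach $k\approx3d$ for incoherent tight frames, and ask how much further one can go. Kileel, Klock and Pereira \citep{KKP} obtain $k=O(d)$ for a modified objective. Ge and Ma \citep{GM} treat isotropic Gaussian components with $k$ up to nearly $d^2$, but only at points whose objective value is better than that of a random guess, and they leave the rest of the sphere open. We know of no published guarantee on the whole sphere with $k/d\to\infty$, and of no random model with a known threshold. \textit{We show that a preferred direction in the components, which is what whitening removes, makes the entire landscape solvable. We count the local minima exactly, give a sharp criterion for the existence of spurious ones, and show that they can be absent up to rank of order $d^3$.}

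We first fix some notation. Let
\[
T=\sum_{i=1}^k\lambda_i\,a_i^{\otimes4},\qquad a_i\in\mathbb R^d,\qquad \lambda_i>0,\qquad \sum_i\lambda_i=1,
\]
and let $u_i=a_i/\|a_i\|$. Define
\[
F(w)=T(w,w,w,w)=\sum_i\lambda_i(a_i^Tw)^4,\qquad M(w)=\sum_i\lambda_i(a_i^Tw)^2a_ia_i^T .
\]
The problem of interest is
\begin{equation}\label{eq:opt}
\min_w\ f(w)=-\tfrac14F(w)\qquad\text{s.t.}\quad\|w\|=1 .
\end{equation}
All limits are taken as $d\to\infty$, and ``with high probability'' means with probability tending to one. We write $x\ll y$ for $x=o(y)$, and $x\asymp y$ if $x/y$ stays between two positive constants. For vectors and matrices, $O(\cdot)$ and $o(\cdot)$ refer to the Euclidean and operator norms. These estimates are uniform in all indices, sets and points that appear in them.

If the $u_i$ are orthogonal, the local minimizers of \eqref{eq:opt} are exactly the points $\pm u_i$. In general they are displaced, and we call a local minimizer \textit{spurious} if it is not within $o(1)$ of any $\pm u_i$. The spurious minimizers found below are in fact nearly orthogonal to every component.

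Section~\ref{sec:opt} states the model. In Section~\ref{sec:geom} we show, under two deterministic conditions, that there is at most one spurious pair. A similar collapse of the number of critical points occurs in Gaussian spin glasses with an external field, where it is called topology trivialization \citep{FL,BCNS}. We use the separation of large and small correlations from \citep{AGJ,GM}, but not the Kac--Rice formula. Section~\ref{sec:threshold} contains the main result, Theorem~\ref{thm:main}, which decides whether the spurious pair exists. Section~\ref{sec:tpm} gives the consequences for the tensor power method.

\section{Optimality Conditions for the Non-Whitened Problem}\label{sec:opt}
On the sphere, the gradient of $f$ is $F(w)w-M(w)w$, and its Hessian is the quadratic form $F(w)I-3M(w)$ on $w^\perp$. A local minimizer therefore satisfies the following conditions.
\begin{itemize}
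\item First-order condition: $M(w)w=F(w)w$.
\item Second-order condition: $3M(w)\preceq F(w)(I+2ww^T)$.
\end{itemize}
We call such a point a \textit{second-order critical point}. To cover the output of algorithms, we call a unit vector $w$ a \textit{candidate} if
\begin{equation}\label{eq:cand}
\|M(w)w-F(w)w\|\le k^{-10},\qquad 3M(w)\preceq F(w)(I+2ww^T)+k^{-10}I .
\end{equation}

Choose coordinates in which the preferred direction is $e_1$, and write
\[
a_i=t_ie_1+b_i,\qquad b_i\perp e_1 .
\]
The weights $\lambda_i$ and the \textit{scores} $t_i$ are deterministic. Random scores are handled by conditioning. The vectors $b_i$ are independent and distributed as $\mathcal N(0,\Sigma)$, where $\Sigma$ acts on $e_1^\perp$ and has eigenvalues $1>\sigma_2\ge\dots\ge\sigma_d$. Put
\[
\theta=1-\sigma_2,\qquad m=\sum_i\lambda_it_i^4,\qquad \alpha=k/d,\qquad s=\lceil d/\log^2\alpha\rceil,
\]
and let $J$ consist of the indices of the $s$ largest values of $|t_i|$.

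\begin{assumption}\label{ass}
There is a constant $K\ge1$ such that:
\begin{enumerate}[label=(\roman*)]
\item $1/K\le k\lambda_i\le K$ for all $i$, \ $\sigma_d\ge1/K$, \ and $\sigma_2-\sigma_d\le K\theta$;
\item $\sqrt{d/k}\ll\theta\ll d^2/k$;
\item $\sum_i\lambda_it_i^2=1+o(\theta)$, \ $\theta/K\le m-3\sigma_2\le K\theta$, \ and $\max_it_i^2\ge(\log d)/K$;
\item $\sum_{i\in J}\lambda_it_i^4=o(\theta)$ \ and \ $\sum_{i\notin J}\lambda_it_i^6=o(\theta^2\alpha)$.
\end{enumerate}
\end{assumption}

The parameter $\theta$ is the spectral gap. For a fixed gap, (ii) says that $d\ll k\ll d^2$. Given (i) and (ii), standard Gaussian scores satisfy (iii) and (iv) with high probability; see Appendix~\ref{app:cor}. Condition (ii) implies $\alpha\to\infty$ and $k=o(d^3)$, and for large $d$ it gives $\theta\ge\alpha^{-1/2}\ge k^{-1/2}$.

Call a set of indices \textit{small} if it has at most $8s$ elements. By (i), (ii) and (iv),
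\begin{equation}\label{eq:tails}
\sum_{i\in S}\lambda_it_i^4=o(\theta)\ \text{ for small }S,\qquad \max_it_i^2=o(\sqrt{\theta k})=o(d).
\end{equation}
Let $\bar\Sigma=e_1e_1^T+\Sigma$ and $w_1=e_1^Tw$. Since $\bar\Sigma=I+O(\theta)$ and $m=3+O(\theta)$, we have
\begin{equation}\label{eq:M0}
M_0(w):=(w^T\bar\Sigma w)\bar\Sigma+2\bar\Sigma ww^T\bar\Sigma+(m-3)w_1^2e_1e_1^T=\|w\|^2I+2ww^T+O(\theta\|w\|^2).
\end{equation}
The geometric analysis uses only two properties of the vectors $b_i$.
\begin{itemize}
\item[(D1)] For every small $S$ and every operator $B=xI+y\Sigma$ on $e_1^\perp$ with $I\preceq B\preceq(\log\alpha)I$,
\[
(b_i^TB^{-1}b_j)_{i,j\in S}=\tr(\Sigma B^{-1})\,I+o(d).
\]
\item[(D2)] Every $w\in\mathbb R^d$ has a set $S(w)$ of at most $2s$ indices such that, for all small $S\supseteq S(w)$,
\[
\sum_{i\notin S}\lambda_i(a_i^Tw)^2a_ia_i^T=M_0(w)+o(\theta\|w\|^2).
\]
\end{itemize}
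Both hold with high probability, as we prove in Appendix~\ref{app:helper}.

Property (D1) is a restricted isometry property. For $B=I$ it gives
\begin{equation}\label{eq:rip}
\|b_i\|^2\asymp d,\qquad b_i^Tb_j=o(d)\ \ (i\ne j),\qquad \Big\|\sum_{i\in S}b_ib_i^T\Big\|\le2d\ \text{ for small }S .
\end{equation}
By \eqref{eq:tails}, the vectors $e_1,u_1,\dots,u_k$ therefore have pairwise inner products $o(1)$. More generally, let $B=xI+y\Sigma\succ0$ have bounded condition number, and put $\chi=\tr(\Sigma B^{-1})$. Rescaling $B$ and taking a polar decomposition shows that, for each small $S$, there are orthonormal vectors $o_i$ such that
\begin{equation}\label{eq:polar}
\big[\chi^{-1/2}B^{-1/2}b_i\big]_{i\in S}=[\,o_i\,]_{i\in S}+o(1)\quad\text{as matrices.}
\end{equation}

\section{Geometric Analysis}\label{sec:geom}
This section is deterministic. We assume Assumption~\ref{ass}, (D1) and (D2). The first lemma confines every candidate to a neighborhood of a component or of the preferred direction.

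\begin{lemma}\label{lem:global}
There is a sequence $\delta\to0$ such that every candidate $w$ satisfies, up to sign, one of the following:
\begin{enumerate}[label=(\alph*)]
\item $\|w-u_j\|\le\delta$ for some $j$;
\item $\|w-e_1\|\le\delta$ and $|F(w)-m|\le\delta\theta$.
\end{enumerate}
\end{lemma}
\begin{proof}
Take any sequence of instances and candidates $w=w_1e_1+v$ with $d\to\infty$. It suffices to verify (a) or (b), with errors tending to zero, along a subsequence. We may thus assume that $w_1$ converges. Put $y_i=a_i^Tw$, $S=S(w)$, $q=w^T\bar\Sigma w$, $F=F(w)$, and
\[
N=\sum_{i\in S}\lambda_iy_i^2a_ia_i^T,\qquad N'=\sum_{i\in S}\lambda_iy_i^2b_ib_i^T,\qquad h=\sum_{i\in S}\lambda_iy_i^4,\qquad D=\theta+h .
\]
By (D2), $M(w)=M_0(w)+N+o(\theta)$. Hence
\begin{equation}\label{eq:value}
F=3q^2+(m-3)w_1^4+h+o(\theta)=3+h+O(\theta).
\end{equation}
Inserting \eqref{eq:M0} and \eqref{eq:value} in the second inequality of \eqref{eq:cand} gives $\|N\|=O(D)$. By Cauchy--Schwarz and \eqref{eq:tails}, $e_1^TNe_1\le(h\cdot o(\theta))^{1/2}=o(D)$. Since $N\succeq0$, we have $\|Ne_1\|^2\le\|N\|\,e_1^TNe_1$, and so $N=N'+o(D)$. The first inequality of \eqref{eq:cand} now splits into
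\begin{equation}\label{eq:split}
(F-3q)w_1=(m-3)w_1^3+o(D),\qquad Bv=N'v+o(D),
\end{equation}
where $B=FI-3q\Sigma$ acts on $e_1^\perp$.

We claim that all eigenvalues of $B$ are positive and of order $D$. First,
\[
F-3q\ge(m-3)w_1^2-o(D).
\]
If $\lim w_1\ne0$, this follows from \eqref{eq:split}. If $w_1\to0$, it follows by testing the second inequality of \eqref{eq:cand} on $e_1$, which gives
\[
F-3q\ge\big(6-2F+3(m-3)\big)w_1^2-o(\theta)\ge-o(D).
\]
Therefore the least eigenvalue of $B$ satisfies
\[
F-3q+3q\theta\ge(m-3\sigma_2)w_1^2+3\theta\,v^T\Sigma v-o(D)\ge\theta/K-o(D).
\]
This proves the claim when $h/\theta$ is bounded. When $h/\theta$ is large, the claim follows from $B=hI+O(\theta)$.

Apply \eqref{eq:polar} to $B$, noting that $\chi\asymp d/D$. The matrix $Q=B^{-1/2}N'B^{-1/2}$ has bounded norm, so
\[
Q=\sum_{i\in S}\gamma_io_io_i^T+o(1),\qquad \gamma_i=\chi\lambda_iy_i^2 .
\]
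On vectors orthogonal to both $e_1$ and $v$, the second inequality of \eqref{eq:cand} gives $3N'\preceq B+o(D)I$. Hence the second largest eigenvalue of $Q$ is at most $1/3+o(1)$. If $j$ maximizes $\gamma_j$, then $\gamma_i\le1/3+o(1)$ for all $i\ne j$.

Suppose that $\lim\|v\|>0$. By \eqref{eq:split}, the unit vector $x=B^{1/2}v/\|B^{1/2}v\|$ satisfies $Qx=x+o(1)$. It follows that $x=\pm o_j+o(1)$ and $\gamma_j\to1$. Thus
\[
|b_j^Tv|=(1+o(1))\sqrt\chi\,\|B^{1/2}v\|\asymp\sqrt d,
\]
and $y_j^2\asymp d$ by \eqref{eq:tails}. Now $\gamma_j\to1$ forces $D\asymp d^2/k\gg\theta$. Consequently $B=hI+o(h)$ and $F-3q=(1+o(1))h$. Equation \eqref{eq:split} gives $w_1\to0$, and $x=\pm o_j+o(1)$ becomes $w=\pm u_j+o(1)$. This is (a).

Suppose instead that $v\to0$. Then $h=w^TNw=v^TN'v+o(D)=o(D)$, so $h=o(\theta)$. Since $q=1+o(\theta)$, equation \eqref{eq:value} gives $F=m+o(\theta)$. This is (b).
\end{proof}

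We now fix a sequence $\rho\to0$ that decays slowly. We require that four quantities, none of which depends on $\rho$, be $o(\rho)$. They are $\delta$, $\sqrt{\theta k}/d$, and the $o(1)$ terms in \eqref{eq:center} and \eqref{eq:grad0} below.

\begin{lemma}\label{lem:local}
The cap of radius $\rho$ around each $\pm u_j$ contains exactly one critical point of $f$. It is a strict local minimizer, and there $F=3+(1+o(1))L_j$, where $L_j=\lambda_j\|a_j\|^4\asymp d^2/k$.
\end{lemma}
\begin{proof}
Let $w$ lie in the cap, and put $y_i=a_i^Tw$ and $S=S(w)\setminus\{j\}$. By \eqref{eq:tails} and \eqref{eq:rip}, we have $y_i^2=o(d)$ for $i\in S$, and $\sum_{i\in S}\lambda_iy_i^4=O(d^2/k)$. Hence
\[
\Big\|\sum_{i\in S}\lambda_iy_i^2a_ia_i^T\Big\|\le2\sum_{i\in S}\lambda_iy_i^2t_i^2+2\Big\|\sum_{i\in S}\lambda_iy_i^2b_ib_i^T\Big\|=o(d^2/k),
\]
where the first sum is bounded by Cauchy--Schwarz. Since $\theta\ll L_j$, property (D2) gives
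\[
M(w)=I+2ww^T+L_ju_ju_j^T+o(L_j).
\]
Throughout the cap, $F=3+(1+o(1))L_j$ and the Hessian of $f$ is $L_jI+o(L_j)$. At the center,
\begin{equation}\label{eq:center}
\|F(u_j)u_j-M(u_j)u_j\|/L_j=o(1).
\end{equation}
Thus $f$ is strongly convex along geodesics in the cap, and it is larger on the boundary than at the center. The lemma follows.
\end{proof}

It remains to study the neighborhood of $e_1$. Let $\mathcal B=\{v\perp e_1:\|v\|\le\rho\}$, and from now on put $y_i=y_i(v)=t_i+b_i^Tv$. For $|\mu-m|\le\rho\theta$, define on $\mathcal B$
\[
\Phi_\mu(v)=\frac1{4\theta}\Big(\mu(1+\|v\|^2)^2-\sum_i\lambda_iy_i^4\Big).
\]
Let $\Phi_\mu^{(j)}$ be the same function with the $j$th term omitted. We call $v\in\mathcal B$ \textit{stable} for one of these functions if its Hessian at $v$ is positive semidefinite.

Write $\hat w=e_1+v$, and let $P$ be the projection onto $e_1^\perp$. Then
\begin{equation}\label{eq:chart}
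\begin{split}
\theta\,\nabla\Phi_\mu(v)&=P\big(\mu\|\hat w\|^2\hat w-M(\hat w)\hat w\big),\\
\theta\,\nabla^2\Phi_\mu(v)&=P\big(\mu(\|\hat w\|^2I+2\hat w\hat w^T)-3M(\hat w)\big)P .
\end{split}
\end{equation}
We have $PM_0(\hat w)P=\Sigma+\|v\|^2I+2vv^T+O(\theta\rho^2)$ on $e_1^\perp$, and $\mu=3+O(\theta)$. So (D2) gives, for all small $S\supseteq S(\hat w)$,
\begin{equation}\label{eq:hess}
\nabla^2\Phi_\mu(v)=A-\frac3\theta\sum_{i\in S}\lambda_iy_i^2b_ib_i^T+o(1),\qquad A=\frac{mI-3\Sigma}\theta .
\end{equation}
The eigenvalues of $A$ lie in $[1/K,4K]$. For $\Phi_\mu^{(j)}$ the same formula holds if we include $j$ in $S$ and omit it from the sum.

The function $\Phi_\mu$ need not be convex, and its Hessian may be singular at a stable point. The next lemma shows that between two stable points it still satisfies the inequalities of a smooth convex function.

\begin{lemma}\label{lem:two}
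There is a sequence $\eta\to0$ with the following property. Let $\Phi$ be $\Phi_\mu$ or $\Phi_\mu^{(j)}$, and let $v$ and $v'$ be stable for $\Phi$. Put $\Delta=v'-v$ and $g=\nabla\Phi(v')-\nabla\Phi(v)$. Then
\begin{align}
\Phi(v')&\ge\Phi(v)+\nabla\Phi(v)^T\Delta+\tfrac{1-\eta}3\,\Delta^T\nabla^2\Phi(v)\Delta+\|\Delta\|^4,\label{eq:growth}\\
g^T\Delta&\ge(1-\eta)\,g^TA^{-1}g.\label{eq:coco}
\end{align}
\end{lemma}
\begin{proof}
Put $z_i=b_i^T\Delta$ and $H(\xi)=\nabla^2\Phi(v+\xi\Delta)$. Since $H$ is quadratic in $\xi$,
\begin{gather*}
H(\xi)=(1-\xi)H(0)+\xi H(1)+\xi(1-\xi)R,\\
\theta R=3\sum_i\lambda_iz_i^2b_ib_i^T-\mu(\|\Delta\|^2I+2\Delta\Delta^T).
\end{gather*}
Take $S=S(e_1+v)\cup S(\Delta)$. For $\Phi_\mu^{(j)}$, add $j$ to $S$ and omit it from all sums. Let
\[
X=\Delta^TH(0)\Delta\ge0,\qquad Z=\theta^{-1}\sum_{i\in S}\lambda_iz_i^4 .
\]
Applying (D2) and \eqref{eq:M0} to $\Delta$ gives, for a constant $C$,
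\[
R\succeq-C\|\Delta\|^2I,\qquad \Delta^TR\Delta\ge3Z-C\|\Delta\|^4 .
\]

We first show that the negative term is negligible. Stability of $v$ and \eqref{eq:hess} give $\|\sum_{i\in S}\lambda_iy_i^2b_ib_i^T\|=O(\theta)$. Using $y_i^2\le2t_i^2+2(b_i^Tv)^2$, we see that $h=\sum_{i\in S}\lambda_iy_i^4$ satisfies
\[
h\le2(h\cdot o(\theta))^{1/2}+O(\theta\rho^2).
\]
Thus $h=o(\theta)$. By \eqref{eq:hess} and Cauchy--Schwarz,
\[
X\ge\|\Delta\|^2/(2K)-3(hZ/\theta)^{1/2}=\|\Delta\|^2/(2K)-o(\sqrt Z).
\]
Multiply by $\|\Delta\|^2\le4\rho^2$ and use $2\|\Delta\|^2\sqrt Z\le\|\Delta\|^4+Z$. This gives
\begin{equation}\label{eq:quartic}
\|\Delta\|^4=o(X+Z).
\end{equation}

By Taylor's formula and $H(1)\succeq0$,
\[
\Phi(v')-\Phi(v)-\nabla\Phi(v)^T\Delta=\int_0^1(1-\xi)\,\Delta^TH(\xi)\Delta\,d\xi\ge\frac X3+\frac Z4-C\|\Delta\|^4 .
\]
Together with \eqref{eq:quartic}, this proves \eqref{eq:growth}.

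Next, $g=\bar H\Delta$, where $\bar H=\int_0^1H(\xi)\,d\xi=\frac12(H(0)+H(1))+\frac16R$. Hence $g^T\Delta\ge(X+Z)/3$, and $\|\Delta\|^4=o(g^T\Delta)$. By \eqref{eq:hess} and the bound on $R$, the matrix $\tilde H=\bar H+C\|\Delta\|^2I$ satisfies $0\preceq\tilde H\preceq(1+o(1))A$. Therefore
\[
\|A^{-1/2}\tilde H\Delta\|^2\le(1+o(1))\,\Delta^T\tilde H\Delta=(1+o(1))\,g^T\Delta .
\]
Since $\|\tilde H\Delta-g\|^2=C^2\|\Delta\|^6=o(g^T\Delta)$, inequality \eqref{eq:coco} follows.
\end{proof}

\begin{theorem}\label{thm:det}
Under Assumption~\ref{ass}, (D1) and (D2), and for large $d$, problem \eqref{eq:opt} has a strict local minimizer within $o(1)$ of each $\pm u_i$. Apart from these $2k$ points, it has at most one antipodal pair of second-order critical points. That pair is within $o(1)$ of $\pm e_1$, and it has a larger value of $f$ than the other $2k$ points.
\end{theorem}
\begin{proof}
By Lemmas~\ref{lem:global} and~\ref{lem:local}, every further second-order critical point $w$ is of type (b). Its value is $F(w)=3+O(\theta)$, and $\theta\ll L_j$. Write $w/w_1=e_1+v$ and $\mu=F(w)$. By \eqref{eq:chart}, $v$ is stable for $\Phi_\mu$, and both $\Phi_\mu$ and its gradient vanish at $v$.

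Suppose that there are two such points $v\ne v'$, with values $\mu\le\mu'$. Then $\Phi_{\mu'}=\Phi_\mu+c\,p$, where $c\ge0$ and $p(v)=(1+\|v\|^2)^2$ is convex. So both points are stable for $\Phi_{\mu'}$, and \eqref{eq:growth} gives
\[
0=\Phi_{\mu'}(v')\ge c\big(p(v)+\nabla p(v)^T\Delta\big)+\|\Delta\|^4\ge c\,(1-O(\rho^2))+\|\Delta\|^4>0 .
\]
This is a contradiction.
\end{proof}

\section{A Sharp Threshold in the Random Scenario}\label{sec:threshold}
We now decide whether the spurious pair exists. Define
\[
r=\sum_{j=2}^d\frac{3\sigma_j}{m-3\sigma_j}\asymp\frac d\theta,\qquad\qquad \Xi=r\,\max_i\lambda_it_i^2 .
\]

\begin{theorem}\label{thm:main}
Let Assumption~\ref{ass} hold, with independent $b_i\sim\mathcal N(0,\Sigma)$. With high probability:
\begin{enumerate}[label=(\roman*)]
\item If $\liminf\Xi>4/9$, problem \eqref{eq:opt} has exactly $2k$ local minimizers, one within $o(1)$ of each $\pm u_i$. Every other critical point has a direction of negative curvature, and every candidate is within $o(1)$ of some $\pm u_i$.
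\item If $\limsup\Xi<4/9$, problem \eqref{eq:opt} has exactly $2k+2$ local minimizers. One lies within $o(1)$ of each $\pm u_i$. The other two, $\pm w_0$, have positive definite Hessian and satisfy $w_0=e_1+o(1)$ and $\max_i|u_i^Tw_0|=o(1)$.
\end{enumerate}
\end{theorem}

The constant has a simple heuristic explanation. At a point near $e_1$ whose inner product with $a_j$ is $y$, the $j$th component pulls with force $\lambda_jy^3b_j$. The other components act as a spring of stiffness $mI-3\Sigma$. The displacement changes $y$ in turn, so that
\[
y\approx t_j+\tfrac r3\lambda_jy^3 .
\]
This cubic has a root with the sign of $t_j$ exactly when $r\lambda_jt_j^2\le4/9$.

We prove Theorem~\ref{thm:main} in Appendix~\ref{app:main}, and the following corollaries in Appendix~\ref{app:cor}. In all of them $\lambda_i=1/k$.

\begin{corollary}\label{cor:iid}
Let the components be i.i.d., let $d\ll k\ll d^2$, and fix $c,\epsilon>0$. In models (a) and (b), with high probability, there is no spurious local minimizer if $k\le(1-\epsilon)k_*$, and there is exactly one spurious pair if $k\ge(1+\epsilon)k_*$.
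\begin{enumerate}[label=(\alph*)]
\item The components are centered Gaussian, and the eigenvalues of their covariance satisfy $c\le\sigma_j/\sigma_1\le1-c$ for $j\ge2$. Here
\[
k_*=\frac92\,\log d\,\sum_{j\ge2}\frac{\sigma_j}{\sigma_1-\sigma_j}.
\]
\item The components are $\mathcal N(\nu,I)$, with $\|\nu\|>0$ fixed. Here
\[
k_*=\frac{27\,d\log d}{2\|\nu\|^2(\|\nu\|^2+3)} .
\]
\end{enumerate}
Heavy tails move the transition to a higher power of $d$.
\begin{enumerate}[label=(\alph*),start=3]
\item Let $c\le\sigma_j\le1-c$ for $j\ge2$. Let the scores be independent of the $b_i$, with a fixed law satisfying $\E t^2=1$, $\E t^4\ge3$, and $\mathbb P(|t|>x)\asymp x^{-p}$ for large $x$, where $p>4$. With high probability, there is no spurious local minimizer if $k\ll d^{p/(p-2)}$, and exactly one spurious pair if $k\gg d^{p/(p-2)}$.
\end{enumerate}
\end{corollary}

Isotropic components have no gap, but one can be created by changing the constraint. This requires no knowledge of the components.

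\begin{corollary}\label{cor:stretch}
Let the $a_i$ be independent $\mathcal N(0,I)$ vectors, let $d\ll k\ll d\log^2d$, and put $\theta=\min\{1/2,(d\log d)/k\}$. With high probability, $f$ has exactly $2k$ local minimizers on the ellipsoid $\|w\|^2-\theta w_1^2=1$, one within $o(1)$ of each $\pm u_i$.
\end{corollary}

The last corollary determines how large the rank of a tensor without spurious local minima can be.

\begin{corollary}\label{cor:cubic}
For every $\epsilon>0$ there is $c>0$ such that, for all large $d$, some tensor of rank $k=\lfloor cd^3\rfloor$ has the following properties. Its decomposition into $k$ symmetric rank-one terms is unique. Its components satisfy $\max_{i\ne j}|u_i^Tu_j|=O(\sqrt{\log d/d})$. Problem \eqref{eq:opt} has exactly $2k$ local minimizers, one within $\epsilon$ of each $\pm u_i$.
\end{corollary}

The order $d^3$ is optimal. The real symmetric rank of any symmetric fourth-order tensor is at most twice the generic complex rank \citep{BT}, and hence at most $(1+o(1))d^3/12$.

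\begin{remark}
Theorem~\ref{thm:main} does not cover bounded $k/d$, or gaps $\theta=O(\sqrt{d/k})$. In particular, it makes no claim about isotropic components on the round sphere.
\end{remark}

\section{Recovery via Tensor Power Method}\label{sec:tpm}
The tensor power method (TPM) repeats the update $w\mapsto M(w)w/\|M(w)w\|$. The same threshold decides whether it succeeds from almost every starting point.

\begin{theorem}\label{thm:tpm}
In the setting of Theorem~\ref{thm:main}, with high probability:
\begin{enumerate}[label=(\roman*)]
\item If $\liminf\Xi>4/9$, then from almost every starting point TPM converges to a point within $o(1)$ of some $\pm u_i$.
\item If $\limsup\Xi<4/9$, then TPM converges to $w_0$ from a nonempty open set of starting points.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:tpm}.

\begin{remark}
A point with gradient norm at most $k^{-10}/4$ and Hessian at least $-\frac14k^{-10}I$ is a candidate. The Riemannian trust-region method reaches such a point in a number of iterations polynomial in $k$ \citep{BAC}. In case (i) it therefore finds a component, up to error $o(1)$, from any starting point. We do not claim that restarts find all components, since some basins of attraction may be very small.
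\end{remark}

\appendix
\section{Helper Lemmas for Verifying the Deterministic Conditions}\label{app:helper}
Write $\ell=\log\alpha$. Then $\ell\to\infty$ and $\ell=O(\log d)$. The letters $c$ and $C$ denote positive constants that depend only on $K$.

\begin{lemma}
Under Assumption~\ref{ass}, property (D1) holds with high probability.
\end{lemma}
\begin{proof}
Put $\varepsilon=\ell^{-1/4}$. Fix $B$, a set $S$ of size $8s$, and a unit vector $x\in\mathbb R^S$. The vector $g=\sum_{i\in S}x_ib_i$ has law $\mathcal N(0,\Sigma)$, and $\|\Sigma B^{-1}\|\le1$. Bernstein's inequality gives
\[
\mathbb P\big(|g^TB^{-1}g-\tr(\Sigma B^{-1})|>\varepsilon d\big)\le2e^{-cd/\sqrt\ell}.
\]
There are $e^{O(s\ell)}=e^{O(d/\ell)}$ choices of $S$ and of $x$ in a $1/4$-net of the unit sphere of $\mathbb R^S$. The admissible operators $B$ lie in a ball of radius $\ell$ in a normed space of dimension at most two. So they have an $\varepsilon$-net of size $O(\ell^2/\varepsilon^2)$, which we take to contain $I$. A union bound proves (D1) on this net, with error $2\varepsilon d$. The case $B=I$ gives \eqref{eq:rip}. Replacing $B$ by a nearest point of the net changes $B^{-1}$ by at most $\varepsilon$, and hence changes the error by $O(\varepsilon d)$.
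\end{proof}

\begin{lemma}
Under Assumption~\ref{ass}, property (D2) holds with high probability.
\end{lemma}
\begin{proof}
By homogeneity it suffices to consider unit vectors $w$. Define
\[
S(w)=J\cup\{i:|b_i^Tw|>2\ell\}.
\]
Since $s(2\ell)^2\ge4d$, the bound \eqref{eq:rip} gives $|S(w)|\le2s$. Let $U=2\ell+\max_{i\notin J}|t_i|$. Assumption~\ref{ass}(iv) gives $t_i^4=o(\theta k/s)=o(\theta\alpha\ell^2)$ for $i\notin J$. Since $\theta\alpha\ge\sqrt\alpha$, it follows that
\begin{equation}\label{eq:U}
U^3\ell^3=o(\theta\alpha).
\end{equation}
Let $\cl(x)$ be the point of $[-2\ell,2\ell]$ nearest to $x$. For unit vectors $w,z$ and $i\notin J$, put
\[
\psi_i(w,z)=\big(t_iw_1+\cl(b_i^Tw)\big)^2\big(t_iz_1+\cl(b_i^Tz)\big)^2 .
\]
We bound the quadratic form of the error in (D2) at $z$ in three steps.

\emph{Clipping.} For small $S\supseteq S(w)$, the sums $\sum_{i\notin S}\lambda_i(a_i^Tw)^2(a_i^Tz)^2$ and $\sum_{i\notin J}\lambda_i\psi_i$ differ by at most
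\[
\sum_{i\in S}\lambda_i(|t_i|+2\ell)^4+\sum_{i\in S(z)\setminus S}\lambda_i(|t_i|+2\ell)^2(|t_i|+|b_i^Tz|)^2 .
\]
By \eqref{eq:tails}, \eqref{eq:rip} and \eqref{eq:U}, this is $o(\theta)+O(U^2/\alpha)=o(\theta)$.

\emph{The mean.} For $p=0,2,4$, the sum $\sum_{i\notin J}\lambda_it_i^p$ equals $1,1,m$ respectively, up to $o(\theta)$. The Gaussian moment formulas therefore give
\[
\sum_{i\notin J}\lambda_i\,\E(a_i^Tw)^2(a_i^Tz)^2=z^TM_0(w)z+o(\theta).
\]
By Cauchy--Schwarz and the Gaussian tail bound, clipping changes the $i$th expectation by at most $C(1+t_i^4)e^{-\ell^2}$. The total change is $o(\theta)$.

\emph{The fluctuations.} Let $W(w,z)=\sum_{i\notin J}\lambda_i(\psi_i-\E\psi_i)$. In this sum we may replace $\psi_i$ by $\tilde\psi_i=\psi_i-t_i^4w_1^2z_1^2$, which has degree at most three in $t_i$. We have $|\tilde\psi_i|\le C\ell U^3$ and $\E\tilde\psi_i^2\le C(1+t_i^6)$. If $\|w-w'\|\le\varepsilon$ and $\|z-z'\|\le\varepsilon$, then
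\begin{align}
\E\big(\tilde\psi_i(w,z)-\tilde\psi_i(w',z')\big)^2&\le C(1+t_i^6)\varepsilon^2,\nonumber\\
|\tilde\psi_i(w,z)-\tilde\psi_i(w',z')|&\le CU^3\big(\ell\varepsilon+|b_i^T(w-w')|+|b_i^T(z-z')|\big).\label{eq:lip}
\end{align}
These bounds hold monomial by monomial, because $\cl$ is $1$-Lipschitz and $|\cl(x)|\le\min\{|x|,2\ell\}$. Put $V=\sum_{i\notin J}\lambda_i(1+t_i^6)=o(\theta^2\alpha)$. By Bernstein's inequality, with probability at least $1-2e^{-x}$,
\[
|W(w,z)-W(w',z')|\le C\big(\varepsilon\sqrt{Vx/k}+\ell U^3x/k\big).
\]
The same bound with $\varepsilon=1$ holds for $|W(w,z)|$.

For $1\le n\le\lceil\log_2\alpha\rceil$, choose a $2^{-n}$-net of the pairs $(w,z)$, of size at most $e^{4nd}$. Join each point of the $n$th net to a nearest point of the previous net. Apply the bound with $x=5nd$ to each such link, and with $x=5d$ to each point of the first net. Summing along chains shows that, with high probability, on the finest net
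\[
|W|\le C\big(\sqrt{V/\alpha}+\ell^3U^3/\alpha\big)=o(\theta).
\]
With high probability we also have $\|\sum_ib_ib_i^T\|\le4k$, so that $\sum_i\lambda_i|b_i^Tx|\le C\|x\|$ for all $x$. By \eqref{eq:lip}, passing from the finest net to an arbitrary pair changes $W$ by $O(\ell U^3/\alpha)=o(\theta)$.
\end{proof}

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}
We work on the event that (D1) and (D2) hold. By Lemma~\ref{lem:global} and Theorem~\ref{thm:det}, it suffices to prove the two lemmas below. Both compare the problem with one in which a component has been removed, in the leave-one-out style of \citep{EK}.

Let $\mathcal G$ be the set of multiples of $k^{-10}$ in $[m-\rho\theta,m+\rho\theta]$, so that $|\mathcal G|\le k^{10}$. Put $Y_i=(r\lambda_i)^{-1/2}$. Then $\sqrt\Xi=\max_i|t_i|/Y_i$, and by (D1),
\begin{equation}\label{eq:resp}
\tr(\Sigma A^{-1})=\theta r/3,\qquad b_i^TA^{-1}b_i=(1+o(1))\,\theta r/3 .
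\end{equation}

\begin{lemma}
If $\liminf\Xi>4/9$, then with high probability there is no candidate of type (b).
\end{lemma}
\begin{proof}
Let $j$ maximize $\lambda_jt_j^2$, and write $\lambda,t,b,Y$ for $\lambda_j,t_j,b_j,Y_j$. Replacing $a_j$ by $-a_j$ if necessary, assume that $t>0$. Then $t=\sqrt\Xi\,Y$, and $t\ge c\sqrt{\log k}$ by Assumption~\ref{ass}.

The function $\Phi_\mu^{(j)}$ may have no local minimizer, because other components can also exceed the threshold. For each $\mu\in\mathcal G$ we use two substitutes.
\begin{itemize}
\item The point $p_\mu$ minimizes $\Phi_\mu^{(j)}$ over its compact set of stable points.
\item The point $x_\mu\perp e_1$ has norm at most $(K+1)\rho$ and satisfies
\begin{equation}\label{eq:xmu}
g^T(v-x_\mu)\ge(1-\eta)\,g^TA^{-1}g
\end{equation}
for every stable point $v$ of $\Phi_\mu^{(j)}$ whose gradient $g=\nabla\Phi_\mu^{(j)}(v)$ has norm at most $\rho$.
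\end{itemize}
In each case take the lexicographically smallest such point, or $0$ if there is none. These definitions do not involve $b$. A Gaussian tail bound and a union bound over $\mathcal G$ therefore give, with high probability,
\begin{equation}\label{eq:indep}
\max_{\mu\in\mathcal G}\big(|b^Tp_\mu|+|b^Tx_\mu|\big)=O(\rho\sqrt{\log k})=o(t).
\end{equation}

A point satisfying \eqref{eq:xmu} exists on our event. This is a case of the monotone extension theorem of \citep{DF}, and we include the short proof. Take finitely many admissible $v_n$, with gradients $g_n$. The points $x_n=v_n-(1-\eta)A^{-1}g_n$ have norm at most $(K+1)\rho$. By \eqref{eq:coco}, $(g_n-g_{n'})^T(x_n-x_{n'})\ge0$. For any probability vector $\pi$, the point $\bar x=\sum_n\pi_nx_n$ thus satisfies
\[
\sum_n\pi_n\,g_n^T(x_n-\bar x)=\tfrac12\sum_{n,n'}\pi_n\pi_{n'}(g_n-g_{n'})^T(x_n-x_{n'})\ge0 .
\]
By the minimax theorem, some $x$ in the ball satisfies $g_n^T(x_n-x)\ge0$ for all $n$. By compactness, one $x$ works for all admissible $v$.

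Now suppose that $w$ is a candidate of type (b), and write $w/w_1=e_1+v$. Choose $\mu\in\mathcal G$ with $k^{-10}\le\mu-F(w)\le2k^{-10}$. By \eqref{eq:cand} and \eqref{eq:chart}, $v$ is stable for $\Phi_\mu$, and $e=\nabla\Phi_\mu(v)$ has norm at most $k^{-9}$. With $y=t+b^Tv$ and $\beta=\lambda y^3/\theta$, we obtain
\begin{equation}\label{eq:loo}
\nabla\Phi_\mu^{(j)}(v)=\beta b+e,\qquad \nabla^2\Phi_\mu^{(j)}(v)\succeq\frac{3\lambda y^2}\theta\,bb^T .
\end{equation}
In particular, $v$ is stable for $\Phi_\mu^{(j)}$. By \eqref{eq:hess}, this Hessian is at most $(1+o(1))A$. So \eqref{eq:resp} gives $|y|\le(1+o(1))Y\le2t$. It follows that $\|\beta b\|^2=O(\theta k/d^2)$, and the gradient in \eqref{eq:loo} has norm at most $\rho$.

We next show that $y$ is positive. Put $\Delta=p_\mu-v$ and $z=b^T\Delta$. Since $\Phi_\mu^{(j)}(p_\mu)\le\Phi_\mu^{(j)}(v)$, inequalities \eqref{eq:growth} and \eqref{eq:loo} give
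\[
\frac\lambda\theta\,y^2z\,\big(y+(1-\eta)z\big)+\|\Delta\|^4\le k^{-9}\|\Delta\| .
\]
By \eqref{eq:indep}, $y+z=(1+o(1))t$. Hence $y+(1-\eta)z=(1-\eta)(y+z)+\eta y>0$. If $z>0$, the display implies $\|\Delta\|\le k^{-3}$, and so $z\le1$. In either case $y\ge(1-o(1))t-1\ge1$.

Finally, apply \eqref{eq:xmu} to $v$ and divide by $\beta\ge1/(Kk)$. The terms involving $e$ are $o(1)$, so
\[
y-t-b^Tx_\mu\ge(1-\eta)\,\beta\,b^TA^{-1}b-o(1)=(1+o(1))\frac{y^3}{3Y^2}-o(1).
\]
The maximum of $y-y^3/(3Y^2)$ over $y>0$ is $2Y/3$. By \eqref{eq:indep}, we conclude that $t\le(2/3+o(1))Y$. This contradicts $\liminf\Xi>4/9$.
\end{proof}

\begin{lemma}
If $\limsup\Xi<4/9$, then with high probability $f$ has a local minimizer $w_0=e_1+o(1)$ with positive definite Hessian.
\end{lemma}
\begin{proof}
Choose constants $2/3<\gamma'<\gamma<1$ with $\limsup\sqrt\Xi<\gamma'-\gamma'^3/3$. The $Y_i$ are within constant factors of each other, so $Y_i\ge c\max_n|t_n|\ge c'\sqrt{\log k}$.

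Define $\varphi_i$ by $\varphi_i(0)=\varphi_i'(0)=0$ and $\varphi_i''(y)=3\min\{y^2,\gamma^2Y_i^2\}$. It equals $y^4/4$ for $|y|\le\gamma Y_i$. For $|\mu-m|\le\rho\theta$, let
\[
\Psi_\mu(v)=\frac1\theta\Big(\frac\mu4(1+\|v\|^2)^2-\sum_i\lambda_i\varphi_i(y_i(v))\Big),
\]
and let $\Psi_\mu^{(j)}$ omit the $j$th term. Let $v_\mu$ and $v_\mu^{(j)}$ be their lexicographically smallest minimizers on $\mathcal B$. Since $v_\mu^{(j)}$ is independent of $b_j$, with high probability
\begin{equation}\label{eq:indep2}
|b_j^Tv_\mu^{(j)}|=O(\rho\sqrt{\log k})=o(Y_j)\qquad\text{for all $j$ and all }\mu\in\mathcal G .
\end{equation}

\emph{Convexity.} Given $v,v'\in\mathcal B$, take the small set
\[
S=S(e_1+v)\cup S(e_1+v')\cup S(v'-v)\cup\{j\}.
\]
The error in (D2) is a quadratic function of $w$. Its values on a segment are a bounded linear combination of its values at the two endpoints and at their difference. So (D2) holds with this $S$ along the whole segment from $e_1+v$ to $e_1+v'$. Use $\varphi_i''\le3y_i^2$ outside $S$ and $\varphi_i''\le3\gamma^2Y_i^2$ inside $S$. As in \eqref{eq:hess}, on the segment we get
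\[
\nabla^2\Psi_\mu^{(j)}\succeq A-\frac{3\gamma^2}{\theta r}\sum_{i\in S\setminus\{j\}}b_ib_i^T-o(1)I\succeq A^{1/2}\Big((1-o(1))I-\gamma^2\sum_{i\in S\setminus\{j\}}o_io_i^T\Big)A^{1/2}.
\]
Here the $o_i$, $i\in S$, come from \eqref{eq:polar} with $B=A$. The same bound holds for $\Psi_\mu$ with $j$ included in the sums. Thus all these functions are strongly convex on $\mathcal B$, with modulus at least $(1-\gamma^2)/(2K)$. Moreover, $o_j$ is orthogonal to the other $o_i$. Hence the average $\bar H$ of $\nabla^2\Psi_\mu^{(j)}$ over any segment in $\mathcal B$ satisfies
\begin{equation}\label{eq:upper}
0<b_j^T\bar H^{-1}b_j\le(1+o(1))\,\theta r/3 .
\end{equation}

\emph{The minimizers are interior.} Since $|t_i|<\gamma Y_i$, we have $\nabla\Psi_\mu(0)=-\theta^{-1}\sum_i\lambda_it_i^3b_i$. Take $S=S(e_1)\cup\{j\}$. The part of the sum outside $S$ is $o(\theta)$, by (D2) and $PM_0(e_1)e_1=0$. By \eqref{eq:rip}, the sum over any subset of $S$ has squared norm at most
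\[
2d\sum_{i\in S}\lambda_i^2t_i^6\le\frac{2d}r\sum_{i\in S}\lambda_it_i^4=o(\theta^2).
\]
Therefore
\begin{equation}\label{eq:grad0}
\|\nabla\Psi_\mu(0)\|+\|\nabla\Psi_\mu^{(j)}(0)\|=o(1).
\end{equation}
By the choice of $\rho$ and strong convexity, $v_\mu$ and $v_\mu^{(j)}$ have norm $o(\rho)$. They are thus critical points.

\emph{The truncation is inactive.} Let $\mu\in\mathcal G$ and $y=y_j(v_\mu)$. The gradient of $\Psi_\mu^{(j)}$ vanishes at $v_\mu^{(j)}$, and it equals $\theta^{-1}\lambda_j\varphi_j'(y)b_j$ at $v_\mu$. Hence $v_\mu-v_\mu^{(j)}=\theta^{-1}\lambda_j\varphi_j'(y)\bar H^{-1}b_j$, where $\bar H$ is averaged between these two points. Taking the inner product with $b_j$ and using \eqref{eq:upper}, we get
\[
y-\omega\lambda_j\varphi_j'(y)=t_j+b_j^Tv_\mu^{(j)},\qquad 0<\omega\le(1+o(1))\,r/3 .
\]
The function $x\mapsto x-\omega\lambda_j\varphi_j'(x)$ is odd, and its slope is at least $1-(1+o(1))\gamma^2>0$. Its value at $\gamma'Y_j$ is at least $(\gamma'-\gamma'^3/3-o(1))Y_j$. By \eqref{eq:indep2}, the right side above has absolute value at most $(\sqrt\Xi+o(1))Y_j$. Therefore $|y|\le\gamma'Y_j$.

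By strong convexity, $\|v_\mu-v_{\mu'}\|=O(|\mu-\mu'|/\theta)$. So $|y_j(v_\mu)|<\gamma Y_j$ for every $j$ and every $\mu$ with $|\mu-m|\le\rho\theta$. Thus $\Psi_\mu=\Phi_\mu$ in a neighborhood of $v_\mu$.

\emph{Choosing $\mu$.} We have $\Psi_\mu(0)=(\mu-m)/(4\theta)$. The continuous function $\mu\mapsto\Psi_\mu(v_\mu)$ is therefore at most $0$ at $\mu=m$. By convexity and \eqref{eq:grad0}, it is at least $\rho/4-o(\rho)>0$ at $\mu=m+\rho\theta$. Choose $\mu$ at which it vanishes. Then $\Phi_\mu$ has value zero, gradient zero and positive definite Hessian at $v_\mu$. Since
\[
f\Big(\frac{e_1+v}{\|e_1+v\|}\Big)=-\frac\mu4+\frac{\theta\,\Phi_\mu(v)}{(1+\|v\|^2)^2},
\]
the point $w_0=(e_1+v_\mu)/\|e_1+v_\mu\|$ has the required properties.
\end{proof}

\section{Proofs of Corollaries~\ref{cor:iid}--\ref{cor:cubic}}\label{app:cor}
Theorem~\ref{thm:main} holds for every admissible sequence of scores. It therefore applies to random scores, independent of the $b_i$, that satisfy Assumption~\ref{ass} with high probability.

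Consider first standard Gaussian scores, assuming (i) and (ii). The weighted second and fourth moments deviate from $1$ and $3$ by order $k^{-1/2}=o(\theta)$ in probability. Also $\max_it_i^2=(2+o(1))\log k$. This gives (iii). With high probability $\sum_i\lambda_it_i^8=O(1)$. So the weighted sixth moment is bounded, and Cauchy--Schwarz gives $\sum_{i\in J}\lambda_it_i^4=O(\alpha^{-1/2})=o(\theta)$. This gives (iv). For equal weights,
\begin{equation}\label{eq:gauss}
\Xi=(2+o(1))\,\frac{\log k}k\sum_{j\ge2}\frac{\sigma_j}{1-\sigma_j}.
\end{equation}

Consider next a gap bounded below and i.i.d.\ scores with a fixed law and finite fourth moment. Since $|J|/k\to0$, uniform integrability gives $\sum_{i\in J}\lambda_it_i^4=o(1)$. Outside $J$ we have $t_i^4=O(k/s)$, so $\sum_{i\notin J}\lambda_it_i^6=O(\sqrt\alpha\log\alpha)=o(\alpha)$. Thus (iv) holds here as well. The two moment conditions in (iii) follow from the law of large numbers whenever $\E t^2=1$ and $\E t^4-3\sigma_2$ is bounded below by a positive constant.

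\begin{proof}[Proof of Corollary~\ref{cor:iid}]
For (a), rotate and rescale so that $e_1$ is the top eigenvector and $\sigma_1=1$. The claim follows from \eqref{eq:gauss}, because $(\log k)/k$ is decreasing and $\log k_*=(1+o(1))\log d$.

For (b), put $n=\|\nu\|^2$, take $e_1$ along $\nu$, and divide the components by $\sqrt{1+n}$. Then
\[
\sigma_j=\frac1{1+n},\qquad m-3\sigma_j\to\frac{n(n+3)}{(1+n)^2},\qquad \max_it_i^2=\frac{(2+o(1))\log k}{1+n}.
\]
Hence $\Xi=(6+o(1))\,d\log k/(k\,n(n+3))$, and we conclude as in (a).

For (c), $\max_it_i^2$ is of order $k^{2/p}$ in probability, and $r\asymp d$. So $\Xi$ is of order $d\,k^{2/p-1}$. It tends to infinity in the first case and to zero in the second.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:stretch}]
The matrix $\Lambda=\operatorname{diag}((1-\theta)^{-1/2},1,\dots,1)$ maps the sphere onto the ellipsoid. Up to a constant factor, the problem becomes \eqref{eq:opt} with components $\sqrt{1-\theta}\,\Lambda a_i$. These have standard Gaussian scores and $\Sigma=(1-\theta)I$. Condition (ii) holds because
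\[
\theta^2\alpha=\min\{\alpha/4,(\log^2d)/\alpha\}\to\infty,\qquad \theta k\le d\log d .
\]
By \eqref{eq:gauss}, $\Xi=(2+o(1))(1-\theta)\,d\log k/(\theta k)\ge1-o(1)$. So Theorem~\ref{thm:main}(i) applies. Finally, $\Lambda$ has bounded norm and moves each $u_i$ by $o(1)$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:cubic}]
First let $d\ll k\ll d^3$. Put $\theta=\min\{1/2,\,d^{1/2}\alpha^{-3/4}\}$, which satisfies (ii), and let $\Sigma=(1-\theta)I$. Take $t_2,\dots,t_k$ standard Gaussian, and take $t_1$ uniform on $[\sqrt{\theta\alpha},2\sqrt{\theta\alpha}]$, all independent. Since $\theta\alpha=o(d)$,
\[
t_1^2/k=o(\theta),\qquad t_1^4/k=o(\theta),\qquad t_1^6/k=o(\theta^2\alpha).
\]
Thus Assumption~\ref{ass} still holds with high probability, and $m=3+o(\theta)$. Moreover,
\[
\Xi\ge rt_1^2/k\ge(1+o(1))(1-\theta)\ge\tfrac12-o(1).
\]
So Theorem~\ref{thm:main}(i) applies.

Gaussian tail bounds and $t_1=o(\sqrt d)$ give $|a_i^Ta_j|=O(\sqrt{d\log d})$ for all $i\ne j$, with an absolute constant. This proves the coherence bound. For $d\ge6$ and $k<\binom{d+3}4/d$, a generic sum of $k$ fourth powers has symmetric rank $k$ and a unique decomposition into $k$ terms \citep{COV}. Our components have a joint density, so this holds almost surely.

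Suppose that the corollary fails for some $\epsilon$. Then for each $n$ it fails with $c=1/n$ in some dimension $d_n\ge n$. The ranks $k_n=\lfloor d_n^3/n\rfloor$ satisfy $d_n\ll k_n\ll d_n^3$, which contradicts what we have just proved.
\end{proof}

\section{Proof of Theorem~\ref{thm:tpm}}\label{app:tpm}
\begin{proof}
Since $\sum_i\lambda_it_i^2\to1$ and $m=O(1)$, a constant fraction of the scores are nonzero. In particular, at least $2d$ of them are. Almost surely, any $d$ of the corresponding components are linearly independent. A nonzero $w$ is orthogonal to at most $d-1$ of these components, so $M(w)\succ0$.

Let $w_+$ be the next iterate. The derivative of the update at $w$ is the map
\[
\Delta\mapsto\frac{3(I-w_+w_+^T)M(w)\Delta}{\|M(w)w\|},\qquad\Delta\perp w .
\]
It is injective because $M(w)$ is invertible. At a critical point it equals $3M(w)/F(w)$ on $w^\perp$. There its eigenvalues are positive, and one of them exceeds $1$ exactly when $f$ has a direction of negative curvature. At $w_0$ they all lie in $(0,1)$. So $w_0$ is an attracting fixed point, which proves (ii).

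As in \citep{KR}, convexity of $F$ on $\mathbb R^d$ gives
\[
F(w_+)-F(w)\ge\tfrac12\|\nabla F(w)\|\,\|w_+-w\|^2\ge\tfrac12\|(I-ww^T)\nabla F(w)\|\,\|w_+-w\| .
\]
Thus each step decreases the analytic function $-F(w)/\|w\|^4$ by at least half the step length times the norm of its gradient. The decrease is strict unless $w_+=w$. A sequence in a compact set with these two properties converges \citep{AMA}. Its limit is a fixed point of the update, and hence a critical point of $f$.

For a smooth map with everywhere invertible derivative, the starting points whose orbits converge to a fixed point with an eigenvalue of modulus greater than one form a null set \citep{Lee}. So almost every orbit converges to a second-order critical point. Theorem~\ref{thm:main}(i) now gives (i).
\end{proof}

\end{document}
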